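\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hV}{\widehat V}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\oY}{\overline Y}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\Inf}{\operatorname{Infl}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The least inflation of conservative covariance estimators\\
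in unreplicated factorial experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{SD} proposed conservative covariance estimators for randomized experiments with one unit per arm, and asked which strategy is optimal. We study this question for $2^K$ factorial experiments. An estimator must be conservative for every finite population, and we judge it by its inflation in the homoskedastic Normal model in which a chosen set of effects vanishes. We prove that every quadratic estimator has inflation at least the fractional number of translates of that set needed to cover the target effects. If the set is invariant under $m\ge2$ translations, an explicit estimator attains this bound within the factor $m/(m-1)$. A second lower bound holds for all estimators, and is asymptotically attained when $m$ is large relative to the number of targets. It can be exponentially smaller than the first. When the targets are the effects of order at most $k$, Shi and Ding's estimator that collapses $r<K$ factors is optimal among all estimators if $r\le k$, up to a factor $1+O(2^{-K})$. If $r>k$ and $k$ is fixed, its inflation is asymptotically avoidable. In fact, one can leave all effects of order at most $K-k-2$ unrestricted at inflation at most $1+1/K$, whereas leaving those of order at most $K-k$ unrestricted forces inflation at least $\lfloor K/k\rfloor$.
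\end{abstract}

\section{Motivation: covariance estimation without replications}

\subsection{Existing results}

Consider $K$ binary factors, with arms indexed by $q\in\bbG=\{0,1\}^K$. There are $N=2^K$ units with fixed potential outcomes $Y_i(q)$. The assignment $Z$ is a uniformly random bijection from units to arms, and $Y(q)$ denotes the outcome observed in arm $q$. This is the model of \citet{Neyman}, in the factorial form of \citet{DPR}, with no replications.

We add elements of $\bbG$ modulo 2. For $h\in\bbG$, let $\chi_h(q)=(-1)^{h^\top q}$, and let $|h|$ count the ones in $h$. With $\oY(q)=N^{-1}\sum_iY_i(q)$, the factorial effect $h$, of order $|h|$, and its estimator are
\[
\gamma_h=N^{-1}\sum_q\chi_h(q)\oY(q),\qquad \hg_h=N^{-1}\sum_q\chi_h(q)Y(q).
\]
Fix a set $\cH\subset\bbG\setminus\{0\}$ of $H\ge1$ target effects. Write $\gamma=(\gamma_h)_{h\in\cH}$ and $\hg=(\hg_h)_{h\in\cH}=F^\top Y$, where $F(q,h)=\chi_h(q)/N$. Let $S$ be the $N\times N$ finite-population covariance matrix of the potential outcomes, with divisor $N-1$. Then \citep{LD}
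\begin{equation}\label{eq:cov}
\operatorname{Cov}(Y)=\Diag(S)-N^{-1}S,\qquad
V:=\operatorname{Cov}(\hg)\preceq V_0:=F^\top\Diag(S)F .
\end{equation}

Without replications, there are no sample variances with which to estimate Neyman's bound $V_0$. \citet[Section 3.2]{SD} gave two substitutes. Their second one, related to collapsed strata \citep{Cochran}, partitions the arms into groups. For groups of a common size $g$ with $2\le g\le N/2$, it is
\begin{equation}\label{eq:SD}
\hV_{\rm SD}=(1-2/N)^{-1}(1-1/g)^{-2}\,F^\top\Diag\{R(q)^2\}F,
\end{equation}
where $R(q)$ is $Y(q)$ minus the average of its group. Their Theorem 7(i) shows that $\E\hV_{\rm SD}\succeq V$ for every population. Apart from its first factor, \eqref{eq:SD} is the HC3 estimator \citep{MW}. With pairs, its expectation exceeds $2V$ even when the treatments have no effect.

Several authors optimize conservative variance estimators in other settings, including \citet{MDR}, \citet{HMS}, \citet{Bai} and \citet{Yap}. They work within classes of quadratic estimators. We know of no earlier result that determines the cost of matrix conservativeness in an unreplicated factorial experiment.

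\subsection{Open questions}

\citet[Remark 1]{SD} asked how to compare covariance estimators in unreplicated designs, and which one is optimal. Each estimator is built on a guess that certain effects are negligible. We compare estimators that share a guess and remain conservative when it is wrong.

\begin{definition}[Working model]
A working model is a set $\cE\subset\bbG\setminus\{0\}$ of $\nu\ge1$ effects that are guessed to vanish. Its mean space is $L=\operatorname{span}\{\chi_u:u\notin\cE\}$. A \emph{period} of $\cE$ is a $u\in\bbG$ with $\cE+u=\cE$. The periods, including $0$, form a subgroup.
\end{definition}

\begin{definition}[Conservativeness and inflation]\label{def:infl}
An estimator $\hV=\hV(Z,Y)$ is a measurable function with positive semidefinite $H\times H$ values. It is \emph{quadratic} if, for each $Z$, its entries are quadratic forms in $Y$. It is \emph{conservative} if $\E\hV\succeq V$ for every finite population. Its \emph{inflation} is
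\[
\Inf(\hV)=\sup_{\mu\in L,\ \sigma>0,\ \|b\|_2=1}\frac{\E_{\mu,\sigma}(b^\top\hV b)}{\sigma^2/N},
\]
where $\E_{\mu,\sigma}$ averages over $Z$ and over populations $Y_i(q)=\mu(q)+U_i$ with independent $U_i\sim\cN(0,\sigma^2)$.
\end{definition}

In this benchmark, $Y\sim\cN(\mu,\sigma^2I)$ is independent of $Z$, and $V$ has mean $\sigma^2I/N$. Inflation one therefore means that nothing is lost when the guess is right. The benchmark only measures performance; conservativeness involves no model. We ask how small the inflation can be, and how the answer depends on $\cH$ and $\cE$.

\subsection{Motivating examples}

Let $\cH^{(k)}=\{h:1\le|h|\le k\}$. The main example in \citet{SD} is $\cH^{(2)}$.

\begin{example}[Collapsing factors]\label{ex:group}
Group the arms that agree on the first $K-r$ factors, where $1\le r<K$, as in \citet[Examples 8 and 9]{SD}. The groups have size $g=2^r$, and $\cE$ consists of the effects that involve at least one of the last $r$ factors. Every effect of the first $K-r$ factors is a period. Since $\E_{\mu,\sigma}R(q)^2=(1-1/g)\sigma^2$,
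\begin{equation}\label{eq:SDinfl}
\Inf(\hV_{\rm SD})=(1-2/N)^{-1}\,g/(g-1).
\end{equation}
\end{example}

\begin{example}[Pooling high-order interactions]\label{ex:hier}
Take $\cE=\{e:|e|>d\}$ with $0\le d<K$. This is the classical guess for unreplicated experiments.
\end{example}

\begin{example}[An unstructured guess]\label{ex:random}
Before the experiment, put each nonzero effect in $\cE$ independently with a fixed probability $\delta\in(0,1)$. This describes a typical working model with about $\delta N$ residual degrees of freedom.
\end{example}

\subsection{Our contributions}

First, we show that a fractional covering number $\tau$ bounds the inflation of every conservative quadratic estimator from below. We construct shift estimators that nearly attain it when $\cE$ has many periods, or when a nearly optimal cover is well spread (Theorem \ref{thm:quad}).

Second, we give a lower bound $\rho$ for all conservative estimators. It is asymptotically attained when the number of periods $m$ satisfies $m\ge2$ and $H^2\log m/m\to0$ (Theorem \ref{thm:all}). For the $K$ main effects, there are working models in which quadratic estimators need inflation $K$, while about $2\log K$ suffices (Theorem \ref{thm:gap}).

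Third, we evaluate the bounds in Examples \ref{ex:group}--\ref{ex:random}; see Table \ref{tab}.

Fourth, we justify Wald-type inference with the simplest shift estimator, under boundedness, nondegeneracy and growth conditions but with no restriction on the means (Theorem \ref{thm:wald}).

\begin{table}[h]
\centering
\caption{Least inflation for $\cH=\cH^{(k)}$, with $k$ fixed and $K\to\infty$. The last two rows hold in probability.}\label{tab}
\begin{tabular}{llll}
\toprule
Working model & Regime & Least inflation & Estimators\\
\midrule
Example \ref{ex:group} & $r\le k$ & $g/(g-1)+O(1/N)$ & all\\
 & $r>k$ & $1+O(1/N)$ & all\\
Example \ref{ex:hier} & $d+k\le K-2$ & $1+O(1/K)$ & all\\
 & $d+k\ge K$ & at least $\lfloor K/k\rfloor$ & all\\
Example \ref{ex:random} & $k=1$, $\delta\ge1/2$ & $1+o(1)$ & all\\
 & $k\ge2$ & $1/\delta+o(1)$ & quadratic\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}

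For functions on the arms, let $\ip{f}{f'}=N^{-1}\sum_qf(q)f'(q)$ and $f[u]=\ip{\chi_u}{f}$. Products of functions are pointwise. Let $M$ be the orthogonal projection onto $L^\perp$; its diagonal entries all equal $\nu/N$. For a matrix $A$, $\Diag(A)$ is its diagonal part. We write $1_H$ for the vector of ones and $\log$ for the natural logarithm. All proofs are in the appendix.

\section{Lower bounds and optimal estimators}

\subsection{Quadratic estimators}

For a shift $t\in\bbG$, let $\cH_t=\{h\in\cH:h+t\in\cE\}$ be the set of targets that $t$ moves into $\cE$. Call $t$ \emph{full} if $\cH_t=\cH$. For a probability vector $\pi$ on $\bbG$, define
\[
p_\pi(h)=\sum_{t:\,h\in\cH_t}\pi_t,\qquad \tau_\pi=\max_{h\in\cH}\frac1{p_\pi(h)},\qquad \tau=\min_\pi\tau_\pi .
\]
Thus $\tau$ is the fractional covering number of $\cH$ by translates of $\cE$, and a linear program computes it. The uniform $\pi$ shows that $1\le\tau\le N/\nu$.

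For $\pi$ with $\tau_\pi<\infty$, define the \emph{shift estimator}
\begin{equation}\label{eq:Vpi}
\hV_\pi(h,h')=\frac1{p_\pi(h)p_\pi(h')}\sum_{t:\,h,h'\in\cH_t}\pi_t\,\hg_{h+t}\,\hg_{h'+t}.
\end{equation}
For a set $\cT$ of $n\ge2$ shifts, define the simpler version
\begin{equation}\label{eq:VT}
\hV_\cT(h,h')=\frac1{n-1}\sum_{t\in\cT}\hg_{h+t}\,\hg_{h'+t}.
\end{equation}

\begin{theorem}[Least inflation of quadratic estimators]\label{thm:quad}
Let $\cH$ and $\cE$ be arbitrary.

(i) Every conservative quadratic estimator has inflation at least $\tau$.

(ii) If $\cE$ has $m\ge2$ periods, there is a $\pi$ for which $\frac m{m-1}\hV_\pi$ is conservative and has inflation $\frac m{m-1}\tau$.

(iii) If $\cT$ consists of $n\ge2$ full shifts, then $\hV_\cT$ is conservative and has inflation $n/(n-1)$.

(iv) Let $\nu\ge2$ and $\tau_\pi<\infty$, and put $\eta=(2H\tau_\pi)^{1/2}\max_t\pi_t$. Then
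\[
(1+\eta)\Big\{\hV_\pi+\frac{\eta\tau_\pi}{2(\nu-1)}\sum_{e\in\cE}\hg_e^2\cdot I\Big\}
\]
is conservative and has inflation at most $(1+\eta)^2\tau_\pi$.
\end{theorem}

\subsection{Understanding Theorem \ref{thm:quad}}

First, we explain the shifts. The entry $V_0(h,h')$ depends on $h$ and $h'$ only through $h+h'$. A full shift therefore gives a vector $(\hg_{h+t})_{h\in\cH}$ with the same Neyman bound as $\hg$, and with mean zero under the working model. It serves as a replicate of the estimation error. Formula \eqref{eq:Vpi} applies inverse probability weights to incomplete replicates. Sign changes are also the basis of balanced half-sampling \citep{McCarthy}, and \citet{BM} related products of estimated effects to heteroskedasticity.

Second, both strategies of \citet{SD} have this form, by Parseval's identity. The uniform $\pi$ gives the HC3 estimator $(N/\nu)^2F^\top\Diag\{(MY)(q)^2\}F$, with inflation $N/\nu$. Their first estimator is \eqref{eq:VT} with $\cT=\bbG\setminus\{0\}$. That set contains shifts that are not full, so the estimator depends on the grand mean.

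Third, part (i) covers more than sums of outer products such as \eqref{eq:Vpi}. A quadratic estimator is a nonnegative biquadratic form in $(b,Y)$, and such forms need not be sums of squares \citep{Choi}. Semidefinite duality alone thus does not give the bound. The proof averages over the arms and then controls each remaining cross term using only two targets and two residual effects. \citet{JM} use related two-by-two arguments in entanglement theory.

Fourth, Normality plays no role in parts (ii)--(iv). The same inflation factors hold relative to $V$ for each fixed population $Y_i(q)=\mu(q)+U_i$ with $\mu\in L$.

\subsection{Arbitrary estimators}

For a variance profile $w:\bbG\to[0,\infty)$ and a set $\mathcal A\subset\bbG$, let $\lambda_{\mathcal A}(w)$ be the largest eigenvalue of $(w[u+u'])_{u,u'\in\mathcal A}$. Equivalently, it is the maximum of $\ip w{a^2}$ over $a\in\operatorname{span}\{\chi_u:u\in\mathcal A\}$ with $\ip aa=1$. Define
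\[
\rho=\sup_{w\ge0,\ w\ne0}\ \lambda_\cH(w)/\lambda_\cE(w).
\]
This measures how much noisier a target contrast can be than every residual contrast. A constant $w$ gives $\rho\ge1$. For any subgroup $\Gamma$ of $\bbG$, the nonnegative profile $w=\sum_{u\in\Gamma}\chi_u$ makes both matrices block diagonal with blocks of ones. Hence
\begin{equation}\label{eq:alias}
\rho\ge\frac{\max_u|\cH\cap(u+\Gamma)|}{\max_u|\cE\cap(u+\Gamma)|}.
\end{equation}

\begin{theorem}[Least inflation of arbitrary estimators]\label{thm:all}
(i) Every conservative estimator has inflation at least $\rho$. If $\cH\not\subset\cE$, its inflation is also at least $\nu/(\nu-1)$, read as $\infty$ for $\nu=1$.

(ii) If $\cE$ has $m\ge2$ periods, some conservative estimator has inflation at most
\[
(1-1/m)^{-2}\big\{\rho^{1/2}+3H(m^{-1}\log m)^{1/2}\big\}^2 .
\]
\end{theorem}

For a single target outside $\cE$ there are $\nu$ full shifts, so the least inflation among all estimators is exactly $\nu/(\nu-1)$. The lost degree of freedom comes from the term $-S/N$ in \eqref{eq:cov}. As in \citet[Example 4]{SD}, an estimated effect can have zero variance even though every arm is noisy.

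\section{The least inflation for specific working models}

\subsection{Collapsing factors and pooling interactions}

In Example \ref{ex:group}, the factor $g/(g-1)$ in \eqref{eq:SDinfl} is either needed in full or not needed at all.

\begin{corollary}[Collapsing factors]\label{cor:group}
Consider Example \ref{ex:group} with $\cH=\cH^{(k)}$.

(i) If $r\le k$, every conservative estimator has inflation at least $g/(g-1)$. So $\hV_{\rm SD}$ is optimal within the factor $(1-2/N)^{-1}$.

(ii) If $r>k$, a conservative estimator of the form \eqref{eq:VT} has inflation at most $(1-2^{k+1}/N)^{-1}$.
\end{corollary}

For pairs, \citet[Appendix A]{SD} nearly halve their correction factor when the effects are reported one at a time. Part (i) shows that no estimator can obtain this saving for the covariance matrix of the main effects. Yet Example \ref{ex:hier} can leave far more effects unrestricted at almost no cost.

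\begin{corollary}[Pooling interactions]\label{cor:hier}
Consider Example \ref{ex:hier} with $\cH=\cH^{(k)}$, where $1\le k\le K$.

(i) If $d+k\le K-2$, then \eqref{eq:VT} with $\cT=\{t:|t|>d+k\}$ is conservative and has inflation at most $1+1/K$.

(ii) If $d+k\ge K$, every conservative estimator has inflation at least $\lfloor K/k\rfloor$.
\end{corollary}

At $d=K-k-2$ with $k$ fixed, HC3 has inflation of order $2^K/K^{k+1}$. The gain also appears in small experiments. For the main effects with $K=5$ and $d=2$, HC3 has inflation $2$ and \eqref{eq:VT} has inflation $6/5$.

\subsection{A transition in the number of targets}

Let $\KL(x)=x\log(x/\delta)+(1-x)\log\{(1-x)/(1-\delta)\}$. For $c\in[0,\infty)$, let $\theta(c)$ be the largest $x\in[\delta,1]$ with $c\KL(x)\le1$. Set $\theta(\infty)=\delta$.

\begin{theorem}[Unstructured working models]\label{thm:random}
Consider Example \ref{ex:random} with $K\to\infty$, and any nonrandom target sets with $H/\log N\to c\in[0,\infty]$. The infimum of the inflation over conservative quadratic estimators converges in probability to $1/\theta(c)$.
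\end{theorem}

Thus matrix conservativeness is asymptotically free for up to $\log N/\log(1/\delta)$ targets. For the main effects, the limit equals one exactly when $\delta\ge1/2$. Once $H/\log N\to\infty$, as for $\cH^{(2)}$, no conservative quadratic estimator improves on the HC3 value $1/\delta$.

\subsection{Quadratic estimators can be far from optimal}

\begin{theorem}[An exponential gap]\label{thm:gap}
Let $\cH=\cH^{(1)}$.

(i) For every working model, $\rho\le2\log(2N/\nu)+2$.

(ii) Let $g\ge2$ be a power of two that divides $K$. There is a working model with $\nu=N/g$ in which every conservative quadratic estimator has inflation at least $g$, while some conservative estimator has inflation at most $2\log(2g)+2+o(1)$. Here $o(1)\to0$ as $K\to\infty$, uniformly in $g$.

(iii) In these working models with $g$ fixed, $\liminf_{K\to\infty}\rho\ge\E\max_{j\le g}\zeta_j^2$, where the $\zeta_j$ are independent standard Normal variables.
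\end{theorem}

The expectation in (iii) is asymptotic to $2\log g$, so the leading constant in (i) is sharp. When $K$ is a power of two, $g=K$ gives the gap between $K$ and about $2\log K$.

\section{Design-based inference with the shift estimator}

We return to fixed populations. The following conditions are among those of \citet[Theorem 8]{SD}.

\begin{condition}\label{cond}
For constants $\Delta,\underline S,c_0>0$, we have $\max_{i,q}|Y_i(q)-\oY(q)|\le\Delta$, $\min_qS(q,q)\ge\underline S$ and $V\succeq c_0V_0$. Moreover, $H^{19/2}/N\to0$.
\end{condition}

Under Condition \ref{cond}, the Berry--Esseen bound in their Theorem 5 gives
\begin{equation}\label{eq:BEB}
\sup_x\big|\bbP\{(\hg-\gamma)^\top V^{-1}(\hg-\gamma)\le x\}-\bbP\{\chi^2_H\le x\}\big|\to0,
\end{equation}
where $\chi_H^2$ is a chi-squared variable. Let $x_{H,\alpha}$ be its upper $\alpha$-quantile.

\begin{theorem}[Wald-type inference]\label{thm:wald}
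Assume Condition \ref{cond}, and let $\cT$ consist of $n$ full shifts with $H^3/n\to0$.

(i) Whatever the mean vector $\oY$, the matrix $\hV_\cT$ is invertible with probability tending to one, and
\[
\liminf\ \bbP\{(\hg-\gamma)^\top\hV_\cT^{-1}(\hg-\gamma)\le x_{H,\alpha}\}\ge1-\alpha .
\]

(ii) If $\oY\in L$, then $N\|\hV_\cT-V_0\|_{\rm op}=O_\bbP(Hn^{-1/2})$. If also $Y_i(q)-\oY(q)$ does not depend on $q$, the probability in (i) tends to $1-\alpha$.
\end{theorem}

Part (i) needs no analogue of Shi and Ding's Condition 6, which bounds the variation of the means within groups. For $\cH^{(k)}$ with $k$ fixed, the shifts in Corollary \ref{cor:group}(ii) satisfy $H^3/n\to0$. So do those in Corollary \ref{cor:hier}(i) when $d\le K-4k-2$.

\section{Discussion}

The cost of conservativeness depends on how the targets fit inside translates of the negligible effects. The residual degrees of freedom alone do not determine it.

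Some questions remain open. Our lower bounds hold for every working model, but our matching constructions need many periods or a well-spread cover. Some such condition is necessary, as the case $\nu=1$ shows. We have not determined the least inflation at $d+k=K-1$ in Example \ref{ex:hier}, or for arbitrary estimators in Example \ref{ex:random} when $\theta(c)<1$. The estimator in Theorem \ref{thm:all}(ii) is a theoretical device: it maximizes over a net of size exponential in $H$, and its inflation bound uses the Normal benchmark. Finally, inflation measures bias only. With few shifts, \eqref{eq:VT} is noisy, which is why Theorem \ref{thm:wald} requires $n$ to be large.

\appendix

\section{Proofs of the general results}

\subsection{A criterion for conservativeness}

Lemma \ref{lem} says that a cover gives a conservative estimator if it survives the loss of any one shift.

\begin{lemma}\label{lem}
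For each $t\in\bbG$, let $G_t\succeq0$ be an $H\times H$ matrix supported on $\cH_t\times\cH_t$. Suppose that
\begin{equation}\label{eq:delete}
\sum_{t\ne u}G_t\succeq1_H1_H^\top\qquad\text{for every }u\in\bbG .
\end{equation}
Then $\hV(h,h')=\sum_tG_t(h,h')\hg_{h+t}\hg_{h'+t}$ satisfies $\E\hV\succeq V_0$ for every population, and $\Inf(\hV)=\max_h\sum_tG_t(h,h)$.
\end{lemma}

\begin{proof}
Let $s_i=(N-1)^{-1/2}\{Y_i(\cdot)-\oY\}$, so that $S=\sum_is_is_i^\top$. By \eqref{eq:cov} and Parseval's identity, every function $f$ on the arms satisfies
\begin{equation}\label{eq:var}
\operatorname{Var}\ip{\chi_tf}Y=N^{-1}\sum_i\big\{\ip{fs_i}{fs_i}-(fs_i)[t]^2\big\}=N^{-1}\sum_i\sum_{u\ne t}(fs_i)[u]^2 .
\end{equation}
Fix $b\in\mathbb R^H$. Write $G_t=\sum_jv_{tj}v_{tj}^\top$, and put $f_{tj}=\sum_hb_hv_{tj}(h)\chi_h$ and $a=\sum_hb_h\chi_h$. Then $b^\top\hV b=\sum_{t,j}\ip{\chi_tf_{tj}}Y^2$. The vectors $z_{iu}=(b_hs_i[u+h])_{h\in\cH}$ satisfy
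\[
(f_{tj}s_i)[u]=v_{tj}^\top z_{iu},\qquad (as_i)[u]=1_H^\top z_{iu}.
\]
A second moment is at least the variance, so \eqref{eq:var} and \eqref{eq:delete} give
\[
\E(b^\top\hV b)\ge N^{-1}\sum_{i,u}z_{iu}^\top\Big(\sum_{t\ne u}G_t\Big)z_{iu}\ge N^{-1}\sum_{i,u}(as_i)[u]^2=b^\top V_0b .
\]

In the benchmark, the $\hg_e$ with $e\in\cE$ are uncorrelated, with mean zero and variance $\sigma^2/N$. Hence $\E_{\mu,\sigma}\hV=(\sigma^2/N)\Diag(\sum_tG_t)$. By \eqref{eq:cov}, the same moments hold for fixed $U_i$, with $\sigma^2$ their finite-population variance.
\end{proof}

\subsection{Proof of Theorem \ref{thm:quad}(i)}

\textbf{Step 1: Reduce to the effects in $\cE$.}
Let $\hV$ be conservative and quadratic, with inflation $\kappa<\infty$. Let $W(y)$ be the average of $\hV(z,y)$ over all assignments $z$. Letting $\sigma\to0$ in Definition \ref{def:infl} shows that $W$ vanishes on $L$. Each form $b^\top W(y)b$ is positive semidefinite in $y$, so it depends on $y$ only through $x_e=y[e]$, $e\in\cE$. We can therefore write
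\[
W(y)(h,h')=\sum_{e,e'\in\cE}C_{hh'}(e,e')x_ex_{e'},
\]
with $C$ symmetric in $(h,h')$ and in $(e,e')$. Put $D_h(e)=C_{hh}(e,e)\ge0$. The benchmark expectation of the $h$th diagonal entry gives
\begin{equation}\label{eq:diag}
\sum_{e\in\cE}D_h(e)\le\kappa\qquad(h\in\cH).
\end{equation}

\textbf{Step 2: Use populations with one noisy arm.}
Fix an arm $q$, with indicator vector $\iota_q$. Let $Y_i(q)=1$ for a uniformly random half of the units and $Y_i(q)=-1$ for the rest. Set all other potential outcomes to zero. Then $Y=\pm\iota_q$ and $V(h,h')=N^{-2}\chi_{h+h'}(q)$. Conservativeness gives
\[
W(N\iota_q)\succeq(\chi_{h+h'}(q))_{h,h'\in\cH},
\]
and $N\iota_q$ has coordinates $x_e=\chi_e(q)$.

By the minimax theorem, there is a probability vector $\omega$ on $\cH$ with $\sum_{h\in\cH_t}\omega_h\le1/\tau$ for every $t$. Apply the last display to $b_h=\omega_h\chi_h(q)$ and average over $q$. Orthogonality of the characters gives
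\begin{equation}\label{eq:avg}
1\le\sum_{h,h'}\omega_h\omega_{h'}\sum_{e,e'\in\cE:\ e+e'=h+h'}C_{hh'}(e,e').
\end{equation}

\textbf{Step 3: Bound the cross terms.}
We claim that, for $h\ne h'$ and $e\ne e'$,
\begin{equation}\label{eq:two}
2|C_{hh'}(e,e')|\le\{D_h(e)D_{h'}(e')\}^{1/2}+\{D_h(e')D_{h'}(e)\}^{1/2}.
\end{equation}
Take $\beta,\xi>0$ and signs $\epsilon,\varsigma$. Let $(b_h,b_{h'})=(\epsilon\beta,1)$ and $(x_e,x_{e'})=(\epsilon\varsigma\xi,1)$, with all other coordinates zero. Average the inequality $b^\top Wb\ge0$ over $\epsilon=\pm1$ and divide by $\beta\xi$:
\[
D_h(e)\beta\xi+\frac{D_{h'}(e')}{\beta\xi}+D_h(e')\frac\beta\xi+D_{h'}(e)\frac\xi\beta+4\varsigma C_{hh'}(e,e')\ge0 .
\]
The numbers $\beta\xi$ and $\beta/\xi$ range independently over $(0,\infty)$. Taking the infimum over them and over $\varsigma$ proves \eqref{eq:two}.

\textbf{Step 4: Sum over shifts.}
Let $v_t(h)=D_h(h+t)^{1/2}$ for $h\in\cH_t$, and $v_t(h)=0$ otherwise. The pairs in the inner sum of \eqref{eq:avg} are $(h+t,h'+t)$ with $h,h'\in\cH_t$. This set of pairs is invariant under swapping $e$ and $e'$. So for $h\ne h'$, \eqref{eq:two} bounds the inner sum by $\sum_tv_t(h)v_t(h')$. For $h=h'$, the two expressions are equal. By the Cauchy--Schwarz inequality and \eqref{eq:diag},
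\[
1\le\sum_t\Big\{\sum_{h\in\cH_t}\omega_hv_t(h)\Big\}^2\le\frac1\tau\sum_h\omega_h\sum_tv_t(h)^2=\frac1\tau\sum_h\omega_h\sum_{e\in\cE}D_h(e)\le\frac\kappa\tau .
\]
Hence $\kappa\ge\tau$. \qed

\subsection{Proof of Theorem \ref{thm:quad}(ii)--(iv)}

Given $\pi$, now let $v_t(h)=\pi_t^{1/2}/p_\pi(h)$ for $h\in\cH_t$, and $v_t(h)=0$ otherwise. Then $\hV_\pi$ corresponds to $G_t=v_tv_t^\top$ in Lemma \ref{lem}, and
\begin{equation}\label{eq:ipw}
\sum_t\pi_t^{1/2}v_t=1_H,\qquad\sum_tv_t(h)^2=1/p_\pi(h).
\end{equation}
By the Cauchy--Schwarz inequality, $\sum_tv_tv_t^\top\succeq1_H1_H^\top$.

(ii) Adding a period to $t$ does not change $\cH_t$. We may therefore average an optimal $\pi$ over the periods without changing $p_\pi$. Then $v_t$ is constant on each coset of the period subgroup, so
\[
\sum_{t\ne u}v_tv_t^\top\succeq(1-1/m)\sum_tv_tv_t^\top .
\]
Apply Lemma \ref{lem} with $G_t=\frac m{m-1}v_tv_t^\top$.

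(iii) Apply Lemma \ref{lem} with $G_t=1_H1_H^\top/(n-1)$ for $t\in\cT$, and $G_t=0$ otherwise.

(iv) For every $u$, we have $\pi_u\|v_u\|_2^2\le\pi_u^2H\tau_\pi^2\le\eta^2\tau_\pi/2$. Separate the term $t=u$ in \eqref{eq:ipw} and use $(x+y)^2\le(1+\eta)x^2+(1+1/\eta)y^2$. This gives
\[
1_H1_H^\top\preceq(1+\eta)\Big\{\sum_{t\ne u}v_tv_t^\top+\frac{\eta\tau_\pi}2I\Big\}.
\]
Let $J_t$ be the coordinate projection onto $\cH_t$. Each $h$ lies in exactly $\nu$ of the sets $\cH_t$, so $\sum_{t\ne u}J_t\succeq(\nu-1)I$. Thus
\[
G_t=(1+\eta)\Big\{v_tv_t^\top+\frac{\eta\tau_\pi}{2(\nu-1)}J_t\Big\}
\]
satisfies \eqref{eq:delete}, and it yields the stated estimator. Since $\nu/(\nu-1)\le2$, the inflation is at most $(1+\eta)^2\tau_\pi$. \qed

\subsection{Proof of Theorem \ref{thm:all}}

\textbf{Part (i).} We use the standard device of drawing random means that imitate noise. Let $\hV$ be conservative with inflation $\kappa<\infty$. Let $\Sigma\succeq0$ be an $N\times N$ matrix such that $\Lambda=\Diag(\Sigma)-\Sigma/N$ satisfies $M\Lambda M\preceq M$. We first show that
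\begin{equation}\label{eq:mix}
N\,b^\top F^\top\Lambda Fb\le\kappa\qquad\text{whenever }\|b\|_2=1 .
\end{equation}

Put $P=I-M$. Independently draw
\[
X_1,\ldots,X_N\sim\cN(0,\Sigma),\qquad\mu\sim\cN(0,\ M-M\Lambda M+s^2P),
\]
and let $Y_i(\cdot)=\mu+X_i-\overline X$. Then $\E S=\Sigma$, so $V$ has mean $F^\top\Lambda F$. Given $Z$, the vector $Y$ is centered Normal with covariance
\[
\Omega_1=\Lambda+M-M\Lambda M+s^2P .
\]
Write $\E_1$ for expectation under this law of $(Z,Y)$. Conservativeness gives $\E_1(b^\top\hV b)\ge b^\top F^\top\Lambda Fb$.

Fix $\epsilon>0$ and let $\Omega_0=I+s^2P$. Mix the benchmark with $\sigma^2=1+\epsilon$ over $\mu\sim\cN(0,(1+\epsilon)s^2P)$. Under this mixture, $Y\sim\cN(0,(1+\epsilon)\Omega_0)$ given $Z$, and the mean of $b^\top\hV b$ is at most $(1+\epsilon)\kappa/N$.

Since $\Omega_0^{-1/2}=M+(1+s^2)^{-1/2}P$, we have $\Omega_0^{-1/2}\Omega_1\Omega_0^{-1/2}\to I$ as $s\to\infty$. So for large $s$, $0\prec\Omega_1\preceq(1+\epsilon)\Omega_0$. The ratio of the first Normal density to the second is then at most
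\[
[\det\{(1+\epsilon)\Omega_0\}/\det\Omega_1]^{1/2},
\]
which tends to $(1+\epsilon)^{N/2}$. As $b^\top\hV b\ge0$, we obtain $Nb^\top F^\top\Lambda Fb\le(1+\epsilon)^{N/2+1}\kappa$. Letting $\epsilon\to0$ proves \eqref{eq:mix}.

For $w\ge0$ with $\lambda_\cE(w)=1$, take $\Sigma=\frac N{N-1}\Diag\{w(q)\}$. Then $\Lambda=\Diag\{w(q)\}$ satisfies $M\Lambda M\preceq M$, and \eqref{eq:mix} gives $\lambda_\cH(w)\le\kappa$. Hence $\kappa\ge\rho$.

Next take $\Sigma=cNM$, so that $\Lambda=c(\nu I-M)$. This choice is allowed when $c\ge0$ and $c(\nu-1)\le1$. For $h\in\cH\setminus\cE$ we have $M\chi_h=0$, so \eqref{eq:mix} gives $\kappa\ge c\nu$. Taking the supremum over $c$ finishes part (i).

\medskip\noindent
\textbf{Part (ii).} The characters of the periods partition the arms into $m$ blocks of size $N/m$, on each of which they are all constant. Multiplication by any of these characters commutes with $M$. Hence $M$ is block diagonal.

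For a unit vector $b$, let $a=\sum_hb_h\chi_h$. Semidefinite duality gives
\begin{align*}
&\min\{N^{-1}\Tr A:\ A=MAM\succeq0,\ A(q,q)\ge a(q)^2\text{ for all }q\}\\
&\qquad=\max\{\ip w{a^2}:\ w\ge0,\ \lambda_\cE(w)\le1\}\ \le\ \rho .
\end{align*}
There is no duality gap, because a large multiple of $M$ is strictly feasible on $L^\perp$. This program is a weighted relative of the one in \citet{SCPW}.

Deleting the entries outside the blocks preserves feasibility and the trace, so there is a block-diagonal minimizer $A_b$. Since $a(q)^2\le H$, any block of $A_b$ can be replaced by the corresponding block of $(HN/\nu)M$ without losing feasibility. So each block has trace at most $HN/m$, and $\|A_b\|_{\rm op}\le HN/m$.

A positive semidefinite block of size $N/m$ is at most $N/m$ times its diagonal part. With \eqref{eq:cov}, this gives, for every population,
\[
\E(Y^\top A_bY)\ge\Tr[S\{\Diag(A_b)-A_b/N\}]\ge(1-1/m)\sum_qa(q)^2S(q,q)\ge(1-1/m)N^2b^\top Vb .
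\]

Let $\mathcal B$ be an $m^{-1/2}$-net of the unit sphere with $|\mathcal B|\le(3m^{1/2})^H$. A net point nearest to a top unit eigenvector of $V$ has squared inner product at least $1-1/m$ with it. Therefore
\[
\hV=(1-1/m)^{-2}N^{-2}\max_{b\in\mathcal B}Y^\top A_bY\cdot I
\]
satisfies $\E\hV\succeq\|V\|_{\rm op}I\succeq V$.

In the benchmark, $Y^\top A_bY=\sigma^2N\psi_b(\zeta)^2$, where $\zeta\sim\cN(0,I)$ and $\psi_b(\zeta)=(\zeta^\top A_b\zeta/N)^{1/2}$. Each $\psi_b$ has mean at most $\rho^{1/2}$ and Lipschitz constant at most $(H/m)^{1/2}$. Gaussian concentration and a union bound give, for $x\ge0$,
\[
\bbP\Big\{\max_{b\in\mathcal B}\psi_b>\rho^{1/2}+x\Big\}\le\min\big[1,\ |\mathcal B|\exp\{-mx^2/(2H)\}\big].
\]
Integrating,
\[
\E\Big(\max_{b\in\mathcal B}\psi_b-\rho^{1/2}\Big)_+^2\le\frac{2H}m(\log|\mathcal B|+1)\le\frac{9H^2\log m}m .
\]
The triangle inequality in $L^2$ completes the proof. \qed

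\section{Proofs for specific working models and for inference}

\subsection{Proof of Corollary \ref{cor:group}}

(i) For $v\in\{0,1\}^r$, let $h(v)$ have first coordinate $1+v_1$ modulo 2, last $r$ coordinates $v$, and zeros elsewhere. Then $1\le|h(v)|\le r\le k$. The map $v\mapsto h(v)$ is affine, so these $g$ targets form a coset of a subgroup $\Gamma$. On every coset of $\Gamma$, the last $r$ coordinates take each value once. So every coset has exactly $g-1$ elements in $\cE$. Apply \eqref{eq:alias}, Theorem \ref{thm:all}(i) and \eqref{eq:SDinfl}.

(ii) Let $\cT$ be the set of shifts whose last $k+1$ coordinates equal one. Adding an effect of order at most $k$ leaves at least one of these ones, so all these shifts are full. There are $N/2^{k+1}\ge2$ of them. Apply Theorem \ref{thm:quad}(iii). \qed

\subsection{Proof of Corollary \ref{cor:hier}}

(i) For $t\in\cT$ and $h\in\cH$, we have $|h+t|\ge|t|-k>d$, so $t$ is full. The set $\cT$ contains the $K+1$ shifts with $|t|\ge K-1$. Apply Theorem \ref{thm:quad}(iii).

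(ii) Choose $\lfloor K/k\rfloor$ effects of order $k$ on disjoint sets of factors. The sums of an even number of them form a subgroup $\Gamma$, and the chosen effects lie in one coset of $\Gamma$. Distinct elements of a coset differ in at least $2k$ coordinates. Two elements of $\cE$ differ in at most $2(K-d-1)<2k$ coordinates. So every coset meets $\cE$ at most once. Apply \eqref{eq:alias} and Theorem \ref{thm:all}(i). \qed

\subsection{Proof of Theorem \ref{thm:random}}

Write $\theta=\theta(c)$. For $B\sim\operatorname{Binomial}(H,\delta)$, we use the standard bounds
\[
\bbP(B\ge xH)\le e^{-H\KL(x)}\quad(\delta\le x\le1),\qquad\bbP(B=j)\ge(H+1)^{-1}e^{-H\KL(j/H)} .
\]

\textbf{Lower bound.} Averaging $p_\pi(h)$ over $h$ gives $\tau\ge H/\max_t|\cH_t|$. If $\theta=1$, the bound $\tau\ge1$ suffices. Otherwise fix $x\in(\theta,1)$. Each $|\cH_t|$ is stochastically at most $B$, so
\[
\bbP\Big(\max_t|\cH_t|\ge xH\Big)\le Ne^{-H\KL(x)}\to0 .
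\]
Apply Theorem \ref{thm:quad}(i) and let $x\downarrow\theta$.

\textbf{Upper bound for $c=\infty$.} Use Theorem \ref{thm:quad}(iv) with the uniform $\pi$. In probability, $\tau_\pi=N/\nu\to1/\delta$ and $\eta\le(2\tau_\pi/N)^{1/2}\to0$.

\textbf{Upper bound for $c<\infty$.} Now $H=O(\log N)$ and $\theta>\delta$. Fix $x\in(\delta,\theta)$. A given translate of $\cH$ meets $\cH+t$ for at most $H^2$ shifts $t$. We can thus greedily choose $J\ge(N-H)/H^2$ shifts whose translates of $\cH$ are disjoint and avoid $0$. For these shifts the sets $\cH_t$ are independent, and $|\cH_t|$ is distributed as $B$.

Call a chosen shift good if $|\cH_t|\ge xH$, and let $p$ be the probability of this event. If $c=0$, then $p\ge\delta^H=N^{-o(1)}$. If $c>0$, taking $j=\lceil xH\rceil$ gives $p\ge N^{-c\KL(x)-o(1)}$, where $c\KL(x)<1$. In both cases, $Jp\ge N^\epsilon$ for some $\epsilon>0$ and all large $N$.

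By symmetry among the targets, a chosen shift is good and covers a given $h$ with probability at least $xp$. Apply Chebyshev's inequality and a union bound over the $H$ targets. With probability tending to one, there are $\{1+o(1)\}Jp$ good shifts, and every target is covered by at least $\{1-o(1)\}xJp$ of them. The uniform distribution $\pi$ on the good shifts then has $\tau_\pi\le\{1+o(1)\}/x$ and $\eta\to0$. Apply Theorem \ref{thm:quad}(iv) and let $x\uparrow\theta$. \qed

\subsection{Proof of Theorem \ref{thm:gap}}

(i) Let $w\ge0$ with $\lambda_\cE(w)=1$. Testing against a character in $\cE$ gives $\ip w1\le1$. Testing against the $q$th column of $M$ gives $w(q)(\nu/N)^2\le\nu/N$, so $w\le N/\nu$.

For $a=\sum_{|h|=1}b_h\chi_h$ with $\|b\|_2=1$, Hoeffding's inequality shows that $a^2>x$ on at most a fraction $2e^{-x/2}$ of the arms. Hence, for $x\ge0$,
\[
\ip w{a^2}\le x+(N/\nu)\ip1{(a^2-x)_+}\le x+4(N/\nu)e^{-x/2}.
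\]
Take $x=2\log(2N/\nu)$.

(ii) Write $g=2^r$. Let $\phi:\bbG\to\{0,1\}^r$ be a linear map that sends exactly $K/g$ main effects to each element of $\{0,1\}^r$. Let $\cE=\phi^{-1}(v_0)$ for some $v_0\ne0$. Then $\nu=N/g$, and the periods are the $m=N/g$ elements of $\ker\phi$.

Every $\cH_t$ has $K/g$ elements, so $\tau\ge g$. Theorem \ref{thm:quad}(i) gives the first claim. The second follows from part (i) and Theorem \ref{thm:all}(ii), because $H=K$ and $m\ge2^K/K$.

(iii) The blocks from the proof of Theorem \ref{thm:all}(ii) are the sets $\{q+\phi^\top v:v\in\{0,1\}^r\}$. Every function in $L^\perp$ is a fixed character times a function that is constant on blocks. So its square is constant on blocks.

Let $a=K^{-1/2}\sum_{|h|=1}\chi_h$. In each block, let $w$ equal $g$ at one maximizer of $a^2$, and zero elsewhere. Then $\lambda_\cE(w)=1$, so
\[
\rho\ge\ip w{a^2}=N^{-1}\sum_q\max_va(q+\phi^\top v)^2 .
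\]
For uniform $q$, the $\chi_h(q)$ with $|h|=1$ are independent signs. The $g$ variables
\[
a(q+\phi^\top v)=K^{-1/2}\sum_{|h|=1}(-1)^{v^\top\phi(h)}\chi_h(q)
\]
have identity covariance matrix, by the choice of $\phi$. The central limit theorem and Fatou's lemma give the claim. \qed

\subsection{Proof of Theorem \ref{thm:wald}}

Below, $C$ depends only on the constants in Condition \ref{cond}. Let $\xi=Y-\oY$. Define the $n\times H$ matrices $X=(\xi[h+t])$ and $B=(\gamma_{h+t})$, with rows $t\in\cT$ and columns $h\in\cH$. Then $(n-1)\hV_\cT=(B+X)^\top(B+X)$.

\textbf{Step 1: The noise.} For distinct arms $q_1,\ldots,q_4$,
\begin{equation}\label{eq:mom}
|\E\,\xi(q_1)^2\xi(q_2)\xi(q_3)|\le C/N,\qquad|\E\,\xi(q_1)\xi(q_2)\xi(q_3)\xi(q_4)|\le C/N^2 .
\end{equation}
To see this, condition on the units in $j\le3$ other arms. The conditional mean of $\xi(q)$ is $-(N-j)^{-1}$ times the sum of those units' centered outcomes under arm $q$. This proves the first bound. For the second, apply it to $q_4$. Each of the three resulting terms contains a unit that appears in only one factor, so the same step gains another factor $C/N$.

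Let $A=n^{-1}\sum_{t\in\cT}\chi_t\chi_t^\top$. It has unit diagonal and squared Frobenius norm $\|A\|_{\rm F}^2=N^2/n$. We have
\[
n^{-1}(X^\top X)(h,h')=N^{-2}\sum_q\chi_{h+h'}(q)\xi(q)^2+N^{-2}\sum_{q\ne q'}\chi_h(q)\chi_{h'}(q')A(q,q')\xi(q)\xi(q').
\]
The first term has mean $(1-1/N)V_0(h,h')$. Its variance is at most $C/N^3$, by \eqref{eq:cov} applied to the squared centered outcomes. Expand the square of the second term according to whether two pairs of arms share two, one or no arms. By \eqref{eq:mom} and the Cauchy--Schwarz inequality, its second moment is at most
\[
\frac C{N^4}\Big\{\|A\|_{\rm F}^2+\frac1N\sum_q\Big(\sum_{q'}|A(q,q')|\Big)^2+\frac1{N^2}\Big(\sum_{q,q'}|A(q,q')|\Big)^2\Big\}\le\frac{3C}{N^2n}.
\]
Summing over the $H^2$ entries and using $n\le N$,
\begin{equation}\label{eq:noise}
N\|n^{-1}X^\top X-V_0\|_{\rm op}=O_\bbP(Hn^{-1/2}).
\end{equation}

\textbf{Step 2: The means.} Let $\Pi$ be the projection onto the column space of the nonrandom matrix $B$. Since $(I-\Pi)B=0$,
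\[
(B+X)^\top(B+X)\succeq X^\top X-X^\top\Pi X .
\]
By \eqref{eq:cov}, each column of $X$ has mean zero and covariance at most $CI/N$. As $\Pi$ has rank at most $H$, we get $\E\Tr(X^\top\Pi X)\le CH^2/N$. Combine this with \eqref{eq:noise}, $V_0\succeq\underline SI/N$ and $H^3/n\to0$:
\[
\hV_\cT\succeq\{1-o_\bbP(H^{-1/2})\}V_0 .
\]

\textbf{Step 3: Coverage.} Hence $\hV_\cT$ is invertible with probability tending to one. Since $V_0\succeq V$, the Wald statistic is at most $1+o_\bbP(H^{-1/2})$ times the quadratic form in \eqref{eq:BEB}. The density of $\log\chi_H^2$ is at most $CH^{1/2}$, so \eqref{eq:BEB} proves (i).

If $\oY\in L$, then $B=0$ because the shifts are full. The first claim of (ii) follows from \eqref{eq:noise}. If $Y_i(q)-\oY(q)$ does not depend on $q$, then $F^\top SF=0$ and $V=V_0$. The two quadratic forms then agree within a factor $1+o_\bbP(H^{-1/2})$, which proves the second claim. \qed

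\end{document}
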